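# A Dichotomy for the Computational-Statistical Gap in Best Arm Identification for Combinatorial Semi-bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

For which combinatorial action sets can a polynomial-time learner identify the best action with the instance-optimal number of samples? We answer this question for action sets assembled from local constraints whose natural linear relaxation is exact. Under standard complexity assumptions, every choice of allowed constraints leads to one of two outcomes. Either a polynomial-time learner attains the lower bound with the exact constant and a polynomial remainder, or every such learner loses an almost polynomial factor. The second outcome occurs exactly when the polytopes of the allowed constraints include both a triangular face and an edge that changes at least three coordinates. Paths, bipartite matchings, flows and matroid intersections have no gap. Independent sets of bipartite graphs have an unbounded gap, although linear maximization over them is easy. For constraints on at most three arms, the dichotomy needs no assumption on the relaxation. In particular, a linear maximization oracle does not suffice to close the gap, contrary to the main theorem of Tzeng, Wang, Proutiere and Lu. We locate the error in its proof.

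## 1 Introduction

Asymptotically optimal algorithms for pure exploration are usually derived from an optimization problem. The value of this *lower-bound problem* limits every correct learner, and its solution prescribes how to sample [GK16]. With exponentially many actions, it is not clear that a polynomial-time learner can follow this prescription. Tzeng, Wang, Proutiere and Lu [TWPL23] proposed to study the resulting computational-statistical gap through the complexity of the lower-bound problem. They stated that combinatorial semi-bandits have no gap whenever linear functions can be maximized efficiently over the action set.

We show that the answer depends on the action set, and we identify the geometric property that decides it.

**Best arm identification in combinatorial semi-bandits.** An action set $\mathcal X\subseteq\{0,1\}^K$ with $|\mathcal X|\ge2$ is given. Playing $x\in\mathcal X$ reveals an independent $\mathcal N(\mu_k,1)$ reward for each arm $k$ with $x_k=1$. The unknown $\mu\in\mathbb R^K$ has a unique best action $i^\star=i^\star(\mu)$, which maximizes $\langle x,\mu\rangle$. Write
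$$\Delta_x=\langle i^\star-x,\mu\rangle,\qquad \Delta_{\min}=\min_{x\ne i^\star}\Delta_x,\qquad B=1+\|\mu\|_\infty+\Delta_{\min}^{-1}.$$
A learner is $\delta$-PAC if, for every such $\mu$, it stops after an almost surely finite number $\tau$ of rounds and returns $i^\star$ with probability at least $1-\delta$.

**The lower-bound problem and efficient learners.** Every $\delta$-PAC learner satisfies $\mathbb E_\mu[\tau]\ge T^\star(\mu)\,\mathrm{kl}(\delta,1-\delta)$ [JMKK21, TWPL23], where
$$T^\star(\mu)^{-1}=\sup_{\omega\in\mathrm{conv}\,\mathcal X}F_\mu(\omega),\qquad F_\mu(\omega)=\min_{x\ne i^\star}f_x(\omega),\qquad f_x(\omega)=\frac{\Delta_x^2}{2\langle x\oplus i^\star,\omega^{-1}\rangle}.\tag{1}$$
Here $\oplus$ is addition modulo 2, and inverses are taken coordinatewise. Minimizing $f_x(\omega)$ over $x$ is the *most confusing parameter* (MCP) problem.

A $\delta$-PAC learner for a class of action sets is *efficient with ratio $\rho$* if its expected running time is polynomial in $K$, $B$ and $\ln(1/\delta)$, and
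$$\mathbb E_\mu[\tau]\le\rho\,T^\star(\mu)\ln(1/\delta)+\mathrm{poly}(K,B).\tag{2}$$
As in [TWPL23], the remainder must be polynomial. Otherwise a learner could simply enumerate $\mathcal X$ once $\ln(1/\delta)$ exceeds $2^K$.

**Action sets as networks of constraints.** A *relation* of arity $q$ is a nonempty set $R\subseteq\{0,1\}^q$. Its *faces* are the vertex sets of the nonempty faces of $\mathrm{conv}\,R$. A *language* $\Gamma$ is any set of relations, finite or infinite, that is closed under taking faces.

A *network* over $\Gamma$ is a list of constraints $(A_j,R_j)$, where $R_j\in\Gamma$ and $A_j$ is a list of distinct arms. Each arm belongs to at most two constraints. The network defines the action set
$$\mathcal X=\{x\in\{0,1\}^K:\ x_{A_j}\in R_j\text{ for all }j\}.$$
It is *exact* if
$$\mathrm{conv}\,\mathcal X=\{x\in[0,1]^K:\ x_{A_j}\in\mathrm{conv}\,R_j\text{ for all }j\}.$$
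Variables with more than two occurrences can be modelled by adding the copying relation $\{000,111\}$ to $\Gamma$.

**The dichotomy.** A *long edge* is a relation with two elements that differ in at least three coordinates. A *triangle* is a relation with three elements.

**Theorem 1.** *Let $\Gamma$ be a language, and consider the class of exact networks over $\Gamma$. If all relations in $\Gamma$ have arity at most three, one may instead consider all networks over $\Gamma$.*

*(i) If $\Gamma$ contains no long edge, or contains no triangle, then a $\delta$-PAC learner with polynomial expected running time satisfies*
$$\mathbb E_\mu[\tau]\le T^\star(\mu)\ln(1/\delta)+O\!\left(K^4B^5\ln^{5/6}(e/\delta)\right).\tag{3}$$
*This learner is efficient with ratio $1+\epsilon$ for every $\epsilon>0$.*

*(ii) If $\Gamma$ contains both, then no efficient learner has a constant ratio unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under the randomized Exponential Time Hypothesis (rETH), none has ratio $O(K^{1/(\ln\ln K)^c})$, where $c$ is a universal constant.*

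The first claim in (ii) uses the hardness of Uniform Sparsest Cut from a recent preprint [Ope26]. The second uses only [Man17], and already gives the dichotomy under rETH.

**Consequences.** Case (i) covers $m$-sets, spanning trees, matroid bases, bipartite matchings, paths in acyclic graphs and $0/1$ flows. It also covers arborescences and all matroid intersections, which are exact by [Edm70]. We obtain (3) for perfect matchings and a broad class of degree-constrained subgraphs in general graphs as well.

The hardness in (ii) applies to closed sets of a digraph and to independent sets of a bipartite graph. In both cases, linear maximization is a minimum cut computation.

For $0/1$ solutions of totally unimodular systems, there is a sharp threshold. The gap closes if each arm appears in at most two rows, and is unbounded if three rows are allowed (Appendix C.4).

## 2 Preliminaries

### 2.1 Networks and oracles

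The learner receives the lists $A_j$, a membership test for each $R_j$, and a linear maximization (LM) oracle for $\mathcal X$. Each call counts as one step. In our hard instances, these routines have polynomial-time implementations. Rewards are read to finite precision.

By adding the trivial relation $\{0,1\}$, we may assume that each arm belongs to exactly two constraints. We ignore arms that belong to no action. With $K$ oracle calls we find a set $\mathcal X_0$ of at most $K$ actions covering the remaining arms. Forcing each coordinate in turn to differ from $i^\star$ gives a second-best action, and hence $\Delta_{\min}$.

### 2.2 The lower-bound problem

Let $z_x=x\oplus i^\star$ indicate the arms *flipped* by $x$. The map $x\mapsto z_x$ extends to an affine bijection, and $\Delta_x=\Delta(z_x)$ for the linear form
$$\Delta(z)=\sum_k(2i^\star_k-1)\mu_kz_k.$$
Let $\mathcal C$ be the cone generated by the vectors $z_x$. Its extreme rays correspond to the *neighbors* of $i^\star$, that is, the vertices adjacent to $i^\star$ in $\mathrm{conv}\,\mathcal X$.

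**Lemma 1.** *(a) $2\Delta_{\min}^{-2}\le T^\star(\mu)\le2K^2\Delta_{\min}^{-2}$.*

*(b) For $\omega>0$, the minimum $F_\mu(\omega)$ is attained at a neighbor. Every nonzero integer vector $z\in\mathcal C$ satisfies*
$$\frac{\Delta(z)^2}{2\langle z,\omega^{-1}\rangle}\ge F_\mu(\omega),\tag{4}$$
*with equality only if $z=z_x$ for a neighbor $x$.*

**Proof.** For (a), every allocation has $\omega_k\le1$, and the average of $\mathcal X_0$ has $\omega_k\ge1/K$.

For (b), put $\|z\|^2=\sum_kz_k^2/\omega_k$, and let $F'$ be the minimum of $f_x(\omega)$ over the neighbors. Write $z=\sum_xc_xz_x$ over the neighbors, with $c_x\ge0$. Since $z_k\le z_k^2$,
$$\langle z,\omega^{-1}\rangle^{1/2}\le\|z\|\le\sum_xc_x\|z_x\|\le\frac{\Delta(z)}{\sqrt{2F'}}.$$
Applying this to all actions gives $F'=F_\mu(\omega)$, and (4) follows. Equality forces $z$ to be binary and proportional to a single $z_x$. ∎

## 3 Solving the lower-bound problem: the `WALK` algorithm

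An *MCP solver* takes $\mu\in\eta\mathbb Z^K$ with a unique best action, a rational $\omega\in(0,1]^K$, and $\epsilon,\theta\in(0,1)$. It returns an action $\hat x\ne i^\star$ such that $f_{\hat x}(\omega)\le(1+\epsilon)F_\mu(\omega)$ with probability at least $1-\theta$. Its running time must be polynomial in the input length, $\|\mu\|_\infty/\eta$, $\|\omega^{-1}\|_\infty$, $1/\epsilon$ and $\ln(1/\theta)$.

### 3.1 The exchange digraph

Consider an exact network over a language without long edges. A *move* at constraint $j$ is a set of one or two arms of $A_j$ whose flipping keeps $i^\star_{A_j}$ in $R_j$.

Regard each arm as an edge between its two constraints. The nodes of the *exchange digraph* are the two orientations $v,\bar v$ of each arm, together with a hub $*=\bar *$. Its arcs are as follows.

- If $u$ enters $j$, $v$ leaves $j$, and their arms form a two-arm move at $j$, there is an arc $u\to v$.
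- If $u$ enters $j$ and its arm alone is a move at $j$, there are arcs $u\to *$ and $*\to\bar u$.

Thus $u\to v$ is an arc if and only if $\bar v\to\bar u$ is one. For a closed walk $W$, let $z(W)_k$ count its visits to the two orientations of arm $k$.

**Lemma 2.** *Every closed walk $W$ has $z(W)\in\mathcal C$. Every neighbor $x$ has $z_x=z(W)$ for some closed walk $W$ with at most $K+1$ arcs.*

The proof is in Appendix A.1. A closed walk need not describe an action. By (4), however, it never appears more confusing than the most confusing action. We may therefore optimize over walks without checking their feasibility.

**Algorithm 1: `WALK`$(\omega,\mu)$**

1. For each start node, end node, length at most $K+1$, and accumulated value of $\Delta$, use dynamic programming to find a walk maximizing the accumulated sum of $1/\omega_k$.
2. Among the nonempty closed walks obtained, select $W$ minimizing the left side of (4) at $z=z(W)$.
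3. Return $i^\star\oplus z(W)$.

### 3.2 Performance analysis

**Theorem 2.** *Each of the following classes has an MCP solver:*

*(a) exact networks over a language without long edges;*

*(b) networks over a language without triangles;*

*(c) networks over a language of arity at most three without long edges;*

*(d) networks of degree constraints $\sum_{k\in A_j}x_k\in D_j$, where consecutive elements of each $D_j$ differ by at most two.*

In case (a), the accumulated gap takes $O(K\|\mu\|_\infty/\eta)$ values, so `WALK` runs in polynomial time. By Lemmas 1 and 2, it returns an exact minimizer. Appendix A.2 treats the other cases.

An MCP solver also solves the outer problem in (1), as shown in Appendix A.3.

**Proposition 1.** *Given an MCP solver and $\mu\in\eta\mathbb Z^K$, one can compute a distribution $w$ on at most $K+1$ actions and a number $\hat F\ge(1-\epsilon)/T^\star(\mu)$ such that*
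$$\mathbb P\Big[F_\mu\Big(\sum_xw_xx\Big)\ge\hat F\Big]\ge1-\theta.$$
*The running time is polynomial in the input length, $\|\mu\|_\infty/\eta$, $1/\epsilon$ and $\ln(1/\theta)$.*

## 4 The Plan-and-Verify (`PAV`) algorithm

### 4.1 The algorithm

`PAV` estimates $\mu$, plans an allocation for the rounded estimate, and tests that estimate on fresh data. Let $L=\ln(e/\delta)$. Phase $j\ge1$ uses
$$s_j=2^{j+1}\lceil L^{1/6}\rceil,\qquad \eta_j=\frac1{3Ks_j^2},\qquad m_j=\left\lceil\frac{2(s_j+\ln 4K)}{\eta_j^2}\right\rceil,\qquad\delta_j=\frac{\delta}{2^{j+1}}.$$

**Algorithm 2: `PAV`$(\delta)$.** For $j=1,2,\dots$:

1. Play each action of $\mathcal X_0$ a further $m_j$ times. Round the means of these samples to the nearest point $\nu\in\eta_j\mathbb Z^K$.
2. Go to the next phase unless $\nu$ has a unique best action, $\Delta_{\min}(\nu)\ge1/s_j$, and $\|\nu\|_\infty\le s_j$.
3. Apply Proposition 1 to $\nu$ with $(\epsilon,\theta)=(1/s_j,\delta_j)$, obtaining $(w,\hat F)$. Set
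$$t_j=\left\lceil\frac{\ln(1/\delta_j)}{(1-1/s_j)^2\hat F}\right\rceil.$$
4. Play each action $x$ another $\lceil t_jw_x\rceil$ times, and each action of $\mathcal X_0$ another $m_j$ times. Let $\tilde\mu$ be the means of the samples from this step.
5. If $\|\tilde\mu-\nu\|_\infty\le3\eta_j$, stop and return $i^\star(\nu)$.

### 4.2 Non-asymptotic performance analysis

**Theorem 3.** *On any class with an MCP solver, `PAV` is $\delta$-PAC and satisfies (3). Its expected running time is polynomial in $K$, $B$ and $L$.*

The proof is in Appendix B. Theorems 2 and 3 give Theorem 1(i). To deduce the ratio $1+\epsilon$, note that $T^\star\ge2/(KB)^2$ and that, for every $P>0$,
$$PL^{5/6}\le\epsilon T^\star L+P^6/(\epsilon T^\star)^5.$$

## 5 Hardness from a long edge and a triangle

A long edge lets a network copy a binary variable. A triangle lets it impose an implication between two variables. Together they encode the following problem.

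A *selection instance* consists of disjoint sets $U,V$, arcs $E\subseteq U\times V$, integer costs $a$ on $U\cup V$, and a nonempty set $U_0\subseteq U$ of *counted* elements of cost zero. A set $S\subseteq U\cup V$ is *closed* if $u\in S$ and $(u,v)\in E$ imply $v\in S$. Every nonempty closed set is required to have total cost $a(S)\ge1$. Define
$$N=|U|+|V|+|E|+\|a\|_1,\qquad \Lambda=\max_{S\ne\emptyset\text{ closed}}\frac{|S\cap U_0|}{a(S)^2}\in[N^{-2},N].$$

**Lemma 3.** *Suppose $\Gamma$ contains a long edge and a triangle. There are a constant $c_\Gamma$ and a polynomial-time map from selection instances to exact networks over $\Gamma$ with parameters $\mu$, such that $N\le K\le c_\Gamma N^5$, $B\le N+2$, and*
$$N^4\Lambda\le h:=\max_{x\ne i^\star}\frac{\|x-i^\star\|_1}{\Delta_x^2}\le c_\Gamma N^4\Lambda,\qquad T^\star(\mu)\le6h.$$
*The oracles of these networks run in polynomial time.*

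A learner need not solve (1) explicitly. Nevertheless, its stopping time approximates $\Lambda$.

**Lemma 4.** *Suppose an efficient learner has ratio at most $\rho$ on the network of Lemma 3, where $1\le\rho\le\mathrm{poly}(N)$. Then, given $\lambda>0$, one can distinguish $\Lambda\le\lambda$ from $\Lambda\ge4000c_\Gamma\rho\lambda$ in randomized polynomial time.*

**Lemma 5.** *Randomized polynomial time cannot approximate $\Lambda$ within any constant factor unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Under rETH, it cannot approximate $\Lambda$ within $N^{1/(\ln\ln N)^{c'}}$, for a universal constant $c'$.*

These lemmas are proved in Appendix C. Since $K$ and $N$ are polynomially related, they give Theorem 1(ii) with $c=c'+1$.

## 6 Related Work

CombGame [JMKK21] is asymptotically optimal when given an MCP oracle. Theorems 3 and 4 of [TWPL23] assert that an LM oracle yields an MCP solver and an efficient optimal learner. Our hard instances can be made to satisfy all assumptions of that paper, so neither assertion holds unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Appendix D gives an unconditional counterexample to their key lemma.

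Chen et al. [CGL+17] attain the lower bound up to a constant factor, sampling one arm at a time, for families with a pseudo-polynomial exact-weight algorithm. Our use of exact matching follows that idea. Separating exploration from verification appears there and in [Kar16]. Cuvelier et al. [CCG21] solve the analogous regret program through budgeted linear maximization. The observation that only neighbors matter in (1) appears in [JMKK21, MXJF26].

Relations without long edges as faces are known as delta-matroids. The idea that other relations allow copying is due to Feder [Fed01]; see [KKR18] for the associated feasibility problem. Exchange graphs and their skew-symmetric versions are classical [GK96]. Theorem 2(c,d) uses a structural result of Dudycz and Paluch [DP18], and its reduction to two types of cubic vertices parallels [SZ23].

## 7 Conclusion

For exact networks, two small faces decide whether efficient learning can be statistically optimal, and no language has an intermediate constant gap. Exactness cannot be dropped for arbitrary languages, even when an LM oracle is available (Appendix C.4). We do not know whether it can be dropped for every finite language. The precise growth of the optimal ratio on the hard side also remains open.

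## A Results related to the lower-bound problem

### A.1 Proof of Lemma 2

The tangent cone of an intersection of polytopes is the intersection of their tangent cones. Since there are no long edges, the tangent cone of $\mathrm{conv}\,R_j$ at $i^\star_{A_j}$ is generated, in flip coordinates, by the moves at $j$. Exactness therefore gives
$$\mathcal C=\{z:\ z_{A_j}\text{ is a nonnegative combination of moves at }j,\text{ for all }j\}.\tag{5}$$

*Closed walks lie in $\mathcal C$.* Each visit of $W$ to an arm of $A_j$ either enters or leaves $j$. Charge it to the following or preceding arc, respectively. This writes $z(W)_{A_j}$ as a sum of moves at $j$, so (5) applies.

*Neighbors are closed walks.* Let $z=z_x$ for a neighbor $x$, and decompose each $z_{A_j}$ as in (5). Each move defines two arcs. Put flow equal to its coefficient on both. Each orientation of arm $k$ then has inflow and outflow $z_k$, and the hub is balanced. We obtain a circulation. Its support $H$ is invariant under $(u\to v)\mapsto(\bar v\to\bar u)$, and every node of $H$ has incoming and outgoing arcs.

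Let $W$ be any closed walk in $H$. Subtract a small multiple $\varepsilon$ of $W$ from the circulation and decompose the rest into cycles. This gives $2z-\varepsilon z(W)\in\mathcal C$. As $z$ spans an extreme ray, $z(W)$ is proportional to $z$. In particular, *no closed walk in $H$ visits one arm once and another twice.* It now suffices to find a cycle in $H$ that repeats no arm.

Suppose first that $*\in H$. Follow arcs from $*$ until reaching $*$ again or an arm already seen. If a node repeats, we have the required cycle. Otherwise the walk has the form $*,Q,v,P,\bar v$. The segment $P$ is nonempty, since $v\to\bar v$ is not an arc. Return to $*$ along the reversal of $Q$. The resulting closed walk visits the arm of $v$ twice and the arms of $P$ once, which is impossible.

Suppose now that $*\notin H$. Take a longest path $v_1,\dots,v_\ell$ in $H$ with distinct arms. A successor of $v_\ell$ and a predecessor of $v_1$ must both use arms of this path. If either is a node of the path, we have the required cycle. Otherwise there are arcs $v_\ell\to\bar v_a$ and $\bar v_b\to v_1$, with $a<\ell$ and $b>1$.

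If $b\le a$, the closed walk $v_1,\dots,v_\ell,\bar v_a,\dots,\bar v_b$ visits the arm of $v_a$ twice and that of $v_\ell$ once, which is impossible. So $b>a$. By symmetry $v_a\to\bar v_\ell$ is an arc of $H$, and $v_1,\dots,v_a,\bar v_\ell,\dots,\bar v_b$ is the required cycle. ∎

### A.2 Proof of Theorem 2(b–d)

**Case (b).** A two-dimensional $0/1$ polytope projects injectively onto some pair of coordinates. Hence it is a triangle or a parallelogram. Without triangles, all two-dimensional faces of $\mathrm{conv}\,R_j$ are centrally symmetric, so this polytope is a Minkowski sum of segments [Zie95, §7.3].

After parallel segments are merged, each is a translate of an edge and thus has an integer direction vector. Since the polytope has width at most one in every coordinate, these vectors have disjoint supports. Therefore $R_j$ is described by conditions of the forms $x_k=\text{constant}$, $x_k=x_l$ and $x_k\ne x_l$. The same is then true of $\mathcal X$.

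It follows that the nonconstant arms split into classes that can be flipped independently, and each neighbor flips one class. The LM oracle finds the class of arm $k$ by maximizing $(K+1)z_k-\sum_lz_l$. Enumerating these neighbors gives an exact solver.

**Cases (c) and (d).** We use the following consequence of the neighboring-type theorem of [DP18].

> Give each vertex $j$ of a graph a set $D_j$ of allowed degrees, whose consecutive elements differ by at most two. Let $M$ be a feasible edge set. Let $I_j$ be the largest progression $\{g,g+2,\dots,g'\}\subseteq D_j$ containing $\deg_M(j)$. If $M$ does not have maximum weight, then some heavier feasible set has its degree in $I_j$ at all but at most two vertices.

Parallel edges can be handled by subdivision. For any neighbor $x$, there are weights making $x$ the only action better than $i^\star$: expose their common edge and perturb slightly. In case (d), the theorem thus applies to $x$ itself, with $M=i^\star$.

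In case (c), we claim that $x$ flips an odd number of arms at no more than two constraints. Form the graph whose vertices are constraints and whose edges are the flipped arms. Allow degrees $\{0,1\}$ at vertices of degree one, and $\{0,2\}$ at vertices of degree two.

At a vertex of degree three, the feasible local flips include $000$ and $111$. These do not span an edge, so their segment meets the convex hull of the other feasible flips. Project along $(1,1,1)$. The six remaining cube vertices form a regular hexagon. A subset whose hull contains the center includes an alternating triangle or an antipodal pair. So one of the following holds.

- All three single flips are feasible. Allow degrees $\{0,1,3\}$.
- All three double flips are feasible. Allow degrees $\{0,2,3\}$.
- A single flip and its complement are feasible. Split the vertex accordingly, and allow degrees $\{0,1\}$ and $\{0,2\}$.

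Every feasible edge set of this graph is the flip set of an action. The empty set and the full set are both feasible. Applying the theorem with $M=\emptyset$ proves the claim.

We now enumerate the at most two exceptional constraints, together with their local flips in case (c) or their degrees in case (d). For each choice, build a graph with a node for each end of each arm, and an *arm edge* joining the two ends.

- In case (c), using an arm edge means that the arm is not flipped. At an ordinary constraint, join the pairs of ends that form moves. At an exceptional constraint, delete the ends to be flipped.
- In case (d), using an arm edge means $x_k=0$. To enforce degrees $\{g,g+2,\dots,g'\}$ at a constraint, add $g'$ nodes adjacent to all its ends, with $(g'-g)/2$ disjoint edges among them. At an exceptional constraint, take $g=g'$ equal to the chosen degree.

Every perfect matching describes an action, and every neighbor arises in one of these polynomially many graphs.

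Round each $1/\omega_k$ down to a multiple of $\epsilon/2$. This changes $\langle z,\omega^{-1}\rangle$ by a factor of at most $1+\epsilon$. The gap and the rounded sum can be encoded together in one polynomially bounded integer edge weight. A perfect matching of prescribed total weight, if one exists, can be found in randomized polynomial time [MVV87]. Try all totals, amplifying so that the overall failure probability is at most $\theta$. Among the suboptimal actions found and a second-best action, return the one with smallest $f_x(\omega)$. Lemma 1(b) gives the guarantee. ∎

### A.3 Proof of Proposition 1

Let $\varepsilon=\epsilon/4$ and $\Sigma_\varepsilon=\{\omega\in\mathrm{conv}\,\mathcal X:\omega\ge\varepsilon/K\}$. Mixing with the average of $\mathcal X_0$ shows that $\max_{\Sigma_\varepsilon}F_\mu\ge(1-\varepsilon)/T^\star$.

If the solver, run with precision $\varepsilon$, returns $x$ at $\omega$, define
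$$d_k=\frac{\Delta_x^2\,(z_x)_k}{2\omega_k^2\langle z_x,\omega^{-1}\rangle^2}\le\frac{\Delta_x^2}{2}.$$
Then $\langle d,\omega\rangle=f_x(\omega)$. By Cauchy–Schwarz, $\langle d,\omega'\rangle\ge f_x(\omega')\ge F_\mu(\omega')$ for all $\omega'>0$.

Fix a target $t$, and round $d$ up to multiples of $\varepsilon t/K$. Let $Q_t$ be the set of $\omega'\in\Sigma_\varepsilon$ satisfying $\langle d,\omega'\rangle\ge t$ for all possible rounded vectors $d$. This polytope has inequalities of polynomial bit length. It is nonempty when $t\le(1-\varepsilon)/T^\star$.

Run the polynomial-time ellipsoid algorithm for nonemptiness on $Q_t$. The LM oracle provides separation for $\Sigma_\varepsilon$ [GLS88, §6.4]. At a query $\omega\in\Sigma_\varepsilon$, compute the rounded $d$. If $\langle d,\omega\rangle<t$, use it as a separating inequality. Otherwise declare success. All inequalities used are valid, so success is certain when $Q_t\ne\emptyset$. At a successful point, provided the solver did not fail,
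$$F_\mu(\omega)\ge\frac{1-\varepsilon}{1+\varepsilon}\,t\ge(1-2\varepsilon)t=:\hat F.$$

Start with $t=\Delta_{\min}^2/2$, and multiply $t$ by $1-\varepsilon$ until success. By Lemma 1(a), this takes polynomially many trials and ends with $t\ge(1-\varepsilon)^2/T^\star$. Hence $\hat F\ge(1-\epsilon)/T^\star$. Divide $\theta$ among the solver calls. Finally, express $\omega$ as a convex combination of at most $K+1$ actions in polynomial time [GLS88, §6.5]. ∎

## B Analysis of `PAV`

### B.1 Correctness

Condition on the history up to step 4 of phase $j$, and write $s=s_j$ and $\omega=\sum_xw_xx$. Suppose that $F_\nu(\omega)\ge\hat F$ and that $x=i^\star(\mu)$ differs from $\hat\imath=i^\star(\nu)$. The variable $Z=\langle\hat\imath-x,\tilde\mu\rangle$ is Gaussian with negative mean. Its variance is at most
$$\frac{\langle\hat\imath\oplus x,\omega^{-1}\rangle}{t_j}\le\frac{\Delta_x(\nu)^2}{2t_j\hat F}.$$
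Stopping requires
$$Z\ge\Delta_x(\nu)-3K\eta_j\ge(1-1/s)\Delta_x(\nu).$$
This has probability at most $\exp(-(1-1/s)^2t_j\hat F)\le\delta_j$. Including failures of Proposition 1, the total error probability is at most $\sum_j2\delta_j=\delta$.

### B.2 Sample and computational complexity

Call phase $j$ *good* if each empirical mean vector it computes is within $\eta_j$ of $\mu$ in sup norm. Given the past, the phase is bad with probability at most $4Ke^{-m_j\eta_j^2/2}\le e^{-s_j}$.

In a good phase, $\|\nu-\mu\|_\infty\le3\eta_j/2$. Hence the reward difference between any two actions changes by at most $1/(2s_j^2)$ when $\mu$ is replaced by $\nu$. This has two consequences.

- A good phase with $s_j\ge2B$ passes step 2.
- A good phase that passes step 2 stops at step 5. It also has $i^\star(\nu)=i^\star(\mu)$ and $T^\star(\nu)\le(1+1/(2s_j))^2T^\star(\mu)$.

Let $J$ be the last phase. Then $\mathbb P[J>j]\le e^{-s_j}$ whenever $s_j\ge2B$. Thus $J$ is almost surely finite and, for each fixed $p\ge1$,
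$$\mathbb E[s_J^p]=O\big((L^{1/6}+B)^p\big).\tag{6}$$

Phase $j$ uses $O(K^4s_j^5)$ rounds, plus $t_j$ if it reaches step 4. By Proposition 1,
$$t_j\le1+(1-1/s_j)^{-3}T^\star(\nu)(L+s_j).$$
Step 2 and Lemma 1(a) give $T^\star(\nu)\le2K^2s_j^2$. Since $L\le s_j^6$, we always have $t_j=O(K^2s_j^8)$. The expected sum of $t_j$ over bad phases is therefore $O(K^2\sum_js_j^8e^{-s_j})=O(K^2)$.

At most one good phase reaches step 4, and that phase is $J$. As $s_J\ge4$, it has
$$t_J\le1+(1+8/s_J)\,T^\star(\mu)(L+s_J).$$
Summing these bounds gives
$$\mathbb E[\tau]\le T^\star L+O\big(T^\star L^{5/6}+T^\star\,\mathbb E[s_J]+K^4\,\mathbb E[s_J^5]\big).$$
Now (6) and $T^\star\le2K^2B^2$ give (3). Phase $j$ takes expected time polynomial in $K$, $B$ and $s_j$, so (6) also bounds the expected running time. ∎

## C Proofs of hardness

### C.1 Proof of Lemma 3

Fix a long edge and a triangle in $\Gamma$, both of arity at most $q$. In the construction, every coordinate that is not explicitly shared receives a private arm.

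*Copying.* Among three nonconstant coordinates of the long edge, two are always equal. Take two copies of this relation and let them share an arm at the third coordinate. The resulting *block* has two feasible states and four equal nonconstant coordinates, which we call its *signals*.

Join $b$ blocks into a chain, with consecutive blocks sharing one signal. The chain has two feasible states and $2b+2$ unshared signals. Create a chain of $N^4$ blocks for each counted element, and a chain of $N$ blocks for each other element of $U\cup V$.

*Implication.* Three distinct binary vectors are affinely independent. Some pair of coordinates therefore projects the triangle bijectively onto $\{0,1\}^2\setminus\{(\alpha,\beta)\}$, for some $(\alpha,\beta)$. Say that $u\in U$ is selected when its signal is $\alpha$, and that $v\in V$ is selected when its signal is $1-\beta$.

For each $(u,v)\in E$, attach these two coordinates of a new triangle to unshared signals of $u$ and $v$. This forbids exactly the selection of $u$ without $v$. Thus actions correspond bijectively to closed sets.

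*Exactness.* In the linear relaxation, each chain has a single parameter $\xi\in[0,1]$, and every arm is an affine function of these parameters. The relaxation is therefore affinely isomorphic to
$$\{\xi\in[0,1]^{U\cup V}:\ \xi_u\le\xi_v\text{ for all }(u,v)\in E\}.$$
Each such $\xi$ is an average of the indicators of its level sets, which are closed. So the network is exact, and linear programming implements its LM oracle.

*Parameters.* For each element $u\in U\cup V$, give one of its signal arms mean $\pm a_u$, with the sign chosen so that selecting $u$ lowers the reward by $a_u$. Give all other arms mean zero. The empty set is then the best action, and a closed set $S$ has gap $a(S)$. Hence $B\le N+2$.

Selecting a counted element flips between $N^4$ and $2qN^4$ arms of its chain. There are at most $3qN^2$ arms outside the counted chains. Since $\Lambda\ge N^{-2}$,
$$N^4\Lambda\le h\le2qN^4\Lambda+3qN^2\le5qN^4\Lambda.$$
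Also $N\le K\le5qN^5$, so we may take $c_\Gamma=5q$.

Finally, the three closed sets $\emptyset$, $V$ and $U\cup V$ together realize every feasible state of every constraint. The average of their actions has $\omega_k\ge1/3$ on every nonconstant arm. By (1), $T^\star\le6h$. ∎

### C.2 Proof of Lemma 4

We may assume $N^{-2}\le\lambda\le N$. Put $T_0=6c_\Gamma N^4\lambda\ge1$. Choose a polynomially bounded integer $\ell\ge10$ exceeding the remainder in (2), and set
$$\delta=2^{-\ell},\qquad t=\lceil20\rho T_0\ell\rceil.$$
Simulate the learner on $\mu$ for at most $t$ rounds and at most ten times its expected-time bound. Accept if it stops and returns $i^\star(\mu)$. The reward bits it reads can be simulated with negligible total variation error in polynomial time.

If $\Lambda\le\lambda$, then $T^\star\le T_0$ and $\mathbb E[\tau]\le2\rho T_0\ell$. By Markov's inequality, the acceptance probability is at least $1-0.1-0.1-\delta>3/4$.

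Suppose instead that $\Lambda\ge4000c_\Gamma\rho\lambda$. Let $x$ attain $h$, and put
$$\mu'=\mu+\frac{2\Delta_x}{\|x-i^\star\|_1}(x-i^\star).$$
Under $\mu'$, action $x$ is strictly better than $i^\star(\mu)$. Moreover $\|\mu'-\mu\|_2^2/2=2/h$. After a small perturbation, $\mu'$ has a unique best action and this quantity is at most $3/h$.

Acceptance has probability at most $\delta$ under $\mu'$. Let $\pi$ be its probability under $\mu$. The chain rule and data processing for relative entropy, applied to the first $t$ rounds, give
$$\pi\ell\ln2-\ln2\le\frac{3t}{h}\le\frac{378\,c_\Gamma\rho\lambda\ell}{\Lambda}\le\frac{\ell}{10}.$$
Thus $\pi<1/4$. ∎

### C.3 Proof of Lemma 5

**Hardness under rETH.** This hypothesis excludes bounded-error algorithms for 3-SAT with running time $2^{o(n)}$. By [Man17, Theorem 1], it implies the following for some constant $c_0$. Given an $n$-vertex graph and $k\ge2$, randomized polynomial time cannot distinguish the existence of a $k$-clique from the case where every $k$ vertices span at most $\gamma\binom k2$ edges, with $\gamma=n^{-1/(\ln\ln n)^{c_0}}$.

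Let $U=U_0$ be the edge set. Let $V$ consist of the graph's vertices, each of cost 1, and a root of cost $k$. Each edge requires its two endpoints and the root. Writing $e(S)$ for the number of edges spanned by a vertex set $S$, we get
$$\Lambda=\max_S\frac{e(S)}{(k+|S|)^2}.$$
A $k$-clique gives $\Lambda\ge1/16$. In the other case, adding vertices or averaging over $k$-subsets gives $e(S)\le\gamma\binom{\max(k,|S|)}2$, and hence $\Lambda\le\gamma/2$. Since $n\le N=O(n^2)$, the claim holds with $c'=c_0+1$.

**NP-hardness.** By [Ope26], the value of Uniform Sparsest Cut, with nonnegative rational capacities and unit demands between all pairs, is NP-hard to approximate within any fixed constant. The same then holds for
$$\phi=\min_{0<|S|\le n/2}\frac{w(\partial S)}{|S|},$$
where $w(\partial S)$ is the capacity of the cut. Indeed, $\phi/n$ is within a factor two of that value. We may assume $\phi>0$.

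Fix an integer $p\ge1$ and let $C=p2^{p-1}$. It suffices to distinguish $\phi\le\vartheta$ from $\phi\ge C\vartheta$, for given $\vartheta>0$. Replace each capacity by $\min(\lceil n^2w_e/\vartheta\rceil,Cn^3)$. The capacities are now polynomially bounded integers, and the two cases become $\phi\le2n^2$ and $\phi\ge Cn^2$.

Pass to the $p$-fold Cartesian power of the graph, and let $b=2pn^2$. For each $k\in\{1^p,\dots,\lfloor n/2\rfloor^p\}$, build the following selection instance.

- $V$ contains each vertex $v$ of the power graph, at cost $b+\deg_w(v)$, and a root of cost $bk$.
- For each vertex $v$, a counted element of $U$ requires $v$ and the root.
- For each edge $e$, an uncounted element of $U$ of cost $-2w_e$ requires both endpoints.

The cheapest closed set with vertex part $S$ costs $b|S|+w(\partial S)$, plus $bk$ if it contains the root. So the instance is valid, and its value is
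$$\Lambda_k=\max_S\frac{|S|}{\big(bk+b|S|+w(\partial S)\big)^2}.$$

Suppose that $\phi\le2n^2$, attained at $S_0$. Take $S=S_0^p$ and $k=|S|$. Then $w(\partial S)\le bk$, so $\Lambda_k\ge1/(9b^2k)$.

Suppose that $\phi\ge Cn^2$. On each axis-parallel copy of the original graph, the cut capacity is at least $\phi n$ times the variance of $\mathbf 1_S$ on that copy. Summing over the copies and using the Efron–Stein inequality gives
$$w(\partial S)\ge\phi n^p\,\mathrm{Var}(\mathbf 1_S)=\phi|S|\,(1-|S|/n^p).$$
If $|S|\le n^p/2$, then $w(\partial S)\ge2^{p-3}b|S|$. The denominator in $\Lambda_k$ is thus at least $4bk\,w(\partial S)\ge2^{p-1}b^2k|S|$. If $|S|>n^p/2\ge2^{p-1}k$, the denominator is at least $b^2|S|^2\ge2^{p-1}b^2k|S|$. Hence $\Lambda_k\le1/(2^{p-1}b^2k)$ for every $k$.

The ratio $2^{p-1}/9$ between the two cases exceeds any given constant for a suitable fixed $p$. ∎

### C.4 Particular action sets

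Lemma 4 uses only the numerical bounds of Lemma 3 and the polynomial-time oracles. It therefore applies to the following variants.

*Closed sets and bipartite independent sets.* Replace each counted element by $N^4$ twins of cost zero, and use one arm per element. Then $N^4\Lambda\le h\le N^4\Lambda+N$, and the same three actions give $T^\star\le6h$. The actions are the closed sets of a digraph. Complementing the coordinates in $V$ turns them into the independent sets of a bipartite graph.

*Totally unimodular systems.* One row with integer bounds cuts an integral slab out of the cube. Along an edge of this slab, at most two coordinates vary. So a totally unimodular system with at most two rows per arm is an exact network without long edges.

For hardness, use the relations $\{000,111\}$ and $\{00,01,11\}$ in Lemma 3, and rewrite each chain as a path of equalities. Every row then has the form $x_k-x_l$, so the matrix is totally unimodular. Each arm appears in at most three rows.

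*Exactness is needed for arbitrary languages.* We adapt the construction of [JK82]. Replace a hard set $\mathcal X$ by
$$\mathcal Y=\{(x,x,\mathbf 1-x,\mathbf 1-x):x\in\mathcal X\},$$
giving the new arms mean zero. This multiplies $h$ by four. The $4K$ arms form $2K$ pairs of duplicates.

Declare every set of $2K$ arms to be a basis, except for unions of pairs that do not belong to $\mathcal Y$. Any two excluded sets differ in at least four elements, so this defines a sparse paving matroid. Its basis relation, together with an equality on each pair, defines $\mathcal Y$. None of these relations has a long edge as a face, and all oracles remain polynomial-time. Yet $\mathcal Y$ is hard.

## D The argument of [TWPL23]

Apply Lemma 3 with the relations $\{0001,1110\}$ and $\{00,01,11\}$. Every arm then belongs to some action. Every chain has arms of both polarities, so no action contains another. These hard instances satisfy Assumption 1 of [TWPL23].

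The error is in Lemma 3 of that paper. It applies a regret bound for Follow-the-Perturbed-Leader to the game
$$g(x,\alpha)=\alpha\Delta_x-\tfrac12\alpha^2\langle x\oplus i^\star,\omega^{-1}\rangle.$$
The opponent chooses $\alpha$ after seeing the current random action. The regret bound allows dependence only on earlier actions.

For a counterexample, take the actions $i^\star=\{1\}$, $x_1=\{2\}$ and $x_2=\{3,\dots,19\}$. Let $\mu=(3,2,0,\dots,0)$ and $\omega_k=1/3$ for all $k$. Then
$$g(x_1,\alpha)=\alpha-3\alpha^2,\qquad g(x_2,\alpha)=3\alpha-27\alpha^2.$$
The best responses are $\alpha_1=1/6$ and $\alpha_2=1/18$, so the realized loss is $9/108$ in every round. On the other hand, $g(x_1,\alpha_2)=5/108$ and $g(x_2,\alpha_1)=-1/4$.

One of the two actions is played in at most half of the rounds. Its average loss in hindsight is at most $7/108$. The average regret is therefore at least $1/54$ on every run and at every horizon, whereas the lemma bounds it, with high probability, by a quantity that tends to zero.
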